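\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Model-dependent concavity of the reweighted Kikuchi approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loh and Wibisono proved that the reweighted Kikuchi objective is concave when every upward closed family of regions has nonnegative total weight. We weaken this hypothesis, on arbitrary region graphs, by using the potentials of the model. A linear program built from the zeros of the potentials certifies concavity of the objective. A semidefinite program built from their values certifies concavity once the maximal regions are optimized out, which still makes every local optimum global. On two-layer region graphs, the linear program is feasible exactly when the objective is concave on all finite covers. This holds for arbitrary constraints under the usual Bethe weights, and for all nonnegative factor weights under packing constraints. Beyond these classes, deciding concavity is coNP-hard. For positive pairwise models, we find the exact condition for concavity at prescribed interaction strengths.
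\end{abstract}

\section{Introduction}

Variational methods estimate the log partition function of a graphical model by maximizing a linear function plus an approximate entropy. In the Kikuchi method, the approximate entropy is a weighted sum of entropies of small regions, and message passing algorithms search for stationary points of the resulting objective~\cite{YFW,PA}. Some of the weights are negative. Without a concavity guarantee, a stationary point need not be a global optimum.

Such guarantees were given by Pakzad and Anantharam~\cite{PA} and Heskes et al.~\cite{HAK} for Kikuchi approximations, and by Wainwright et al.~\cite{WJW} for tree-reweighted Bethe approximations. Loh and Wibisono~\cite{LW} proved concavity for all weights that have a nonnegative sum on each upward closed family of regions. They also proved a converse for two-layer region graphs, extending a result of Watanabe and Fukumizu~\cite{WF}. Their condition does not involve the potentials, and they asked for an extension that does.

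Two lines of work show that much can be gained. The first concerns hard constraints. Vontobel~\cite{VonPerm} proved that the Bethe entropy for the permanent is concave, although its weights violate the condition of~\cite{LW}. Fractional weights and general matchings are treated in~\cite{VonPerm,CY,TRBJ}. These proofs use the explicit form of the entropy of a matching constraint. The second line concerns weak interactions in two-layer models. Uniqueness of the sum product fixed point is established in~\cite{Hes,MK,WF}, and in~\cite{RWS} for reweighted pairwise models. Leisenberger et al.~\cite{LKP} give sufficient conditions for the unweighted binary pairwise Bethe objective to be concave as a function of the node marginals.

In this paper, we give model-dependent conditions for all region graphs, weights and finite alphabets. The earlier arguments transfer weight from large regions to small ones. We make a separate transfer for each pair of admissible configurations, and a region pays only for the subregions on which the pair disagrees. This yields a linear program (Theorem~\ref{ThmPair}) that contains the concavity theorem of~\cite{LW} and Vontobel's theorem as special cases. Replacing a trace in this program by a largest eigenvalue yields a condition that also exploits positive potentials (Theorem~\ref{ThmSpectral}).

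We then prove converses. For large classes of two-layer models, the linear program characterizes concavity on all finite covers (Theorem~\ref{ThmCovers}). In particular, we determine all systems of hard constraints whose ordinary Bethe entropy has this property. For positive pairwise models, we obtain a necessary and sufficient condition at every interaction strength (Theorem~\ref{ThmPairwise}).

Section~\ref{SecBackground} fixes notation. Section~\ref{SecMain} states the results, and Section~\ref{SecExamples} compares them with the earlier condition on four families of models. Section~\ref{SecDiscussion} describes what remains open. The proofs are in the Appendix.

\section{Background and problem setup}
\label{SecBackground}

A \emph{region graph} $G=(V,R)$ is a family $R$ of nonempty subsets of a finite set $V$, ordered by inclusion. Indices $r,s,t$ always range over $R$. For $R'\subseteq R$, let $\mathcal F(R')$ be the set of regions that contain a member of $R'$. Variables take values in a finite set $\X$ with $|\X|\ge2$, and the model is
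\[
p(x)\propto\prod_{r\in R}\psi_r(x_r),\qquad \psi_r\ge0 .
\]
Unlike~\cite{LW}, we allow the potentials to vanish. In statements about complexity, a potential is given by the list of its nonzero entries.

\subsection{Reweighted Kikuchi approximation}

The local polytope $\Delta_R^K$ consists of the families $\tau=(\tau_r)$ of distributions on $\X^r$ such that $\tau_s$ is the marginal of $\tau_t$ whenever $s\subseteq t$. Let $\Delta_S$ be the face on which each $\tau_r$ vanishes wherever $\psi_r$ does. We assume it is nonempty, and define the \emph{supports}
\[
S_r:=\{x\in\X^r:\tau_r(x)>0\text{ for some }\tau\in\Delta_S\}.
\]
They can be found by linear programming. For positive potentials, $S_r=\X^r$ and $\Delta_S=\Delta_R^K$. The relative interior of $\Delta_S$ consists of the $\tau$ with $\tau_r>0$ on every $S_r$, and we call such points \emph{interior}. A configuration $x\in\X^V$ is \emph{valid} if $x_r\in S_r$ for all $r$.

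Let $\theta_r=\log\psi_r$ on $S_r$, and let $H_r$ denote Shannon entropy. For weights $\rho\in\mathbb R^R$, the reweighted Kikuchi approximation is the maximum over $\Delta_S$ of
\[
B(\tau):=\ip{\theta}{\tau}+H(\tau;\rho),\qquad H(\tau;\rho):=\sum_{r}\rho_rH_r(\tau_r).
\]
By Theorem 1 of~\cite{LW}, the entropy $H(\cdot\,;\rho)$ is concave\footnote{Strict concavity is asserted there. It requires some slack in~\eqref{EqLW}, as $\rho=0$ shows.} on $\Delta_R^K$ if
\begin{equation}\label{EqLW}
\sum_{r\in\mathcal F(R')}\rho_r\ge0\qquad\text{for all }R'\subseteq R.
\end{equation}

Let $\bar\tau$ denote the restriction of $\tau$ to the nonmaximal regions. The \emph{profile} of the objective is
\[
\bar B(\mu):=\max\{B(\tau):\tau\in\Delta_S,\ \bar\tau=\mu\},\qquad \mu\in\bar\Delta:=\{\bar\tau:\tau\in\Delta_S\}.
\]
It has the same maximum as $B$. When the maximal regions have positive weights, evaluating it amounts to one strictly concave problem for each maximal region. For binary pairwise models, this is the function studied in~\cite{WT,LKP}.

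\subsection{Bethe approximation and covers}

In the \emph{Bethe case}, $R=V\cup F$ consists of the singletons and a family $F$ of \emph{factors} of size at least two, none of which contains another. For $U\subseteq V$ and $s\in V$, put
\[
w(U):=\sum_{s\in U}\rho_s+\sum_{\alpha\in F:\,\alpha\cap U\ne\emptyset}\rho_\alpha,
\qquad
\rho_s':=\rho_s+\sum_{\alpha\ni s}\rho_\alpha .
\]
Condition~\eqref{EqLW} then says that $\rho_\alpha\ge0$ for all $\alpha$ and $w(U)\ge0$ for all $U$. The \emph{unweighted} Bethe entropy has $\rho_\alpha=\rho_s'=1$.

A \emph{finite cover} of $G$ has $M$ copies of every vertex and factor, for some $M\ge1$. For each incidence $s\in\alpha$, a bijection assigns one copy of $s$ to each copy of $\alpha$. Copies inherit their weights and supports.

\section{Main results and consequences}
\label{SecMain}

We first give two sufficient conditions, both valid on every region graph. We then turn to converses and to the complexity of deciding concavity.

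\subsection{Sufficient conditions for concavity}
\label{SecSuff}

A \emph{pair function} on a region $r$ is a symmetric function $S_r\times S_r\to[0,\infty)$ that vanishes on the diagonal. An \emph{allocation} $\gamma$ consists of a pair function $\gamma_{st}$ on $s$ for each inclusion $s\subsetneq t$. We say that $\rho$ satisfies the \emph{pair condition} if some allocation obeys
\begin{equation}\label{EqPair}
\sum_{s\subsetneq r}\gamma_{sr}(x_s,y_s)\ \le\ \rho_r+\sum_{t\supsetneq r}\gamma_{rt}(x,y)
\end{equation}
for all $r\in R$ and all distinct $x,y\in S_r$. This is a linear program of polynomial size. Allocations that are constant off the diagonal correspond to those of~\cite{HAK,LW}, except that subregions with $x_s=y_s$ now cost nothing.

\begin{theorem}\label{ThmPair}
Consider any region graph and any nonnegative potentials.
\begin{enumerate}
\item[(a)] If $\rho$ satisfies the pair condition, then $H(\cdot\,;\rho)$ and $B$ are concave on $\Delta_S$.
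\item[(b)] If $\rho-\kappa$ satisfies the pair condition for some $\kappa\ge0$ that is positive on the maximal regions, then they are strictly concave.
\item[(c)] Condition~\eqref{EqLW} implies the pair condition. For positive potentials, the two are equivalent.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{AppPair}, spreads the Hessian of each regional entropy over pairs of configurations. For binary variables, each singleton has at most one pair, and the condition takes a simple form.

\begin{corollary}\label{CorBinary}
In the Bethe case with $|\X|=2$, the entropy is concave on $\Delta_S$ if there are numbers $\gamma_{s\alpha}\ge0$ such that
\begin{equation}\label{EqBinary}
\rho_s+\sum_{\alpha\ni s}\gamma_{s\alpha}\ge0\quad(s\in V),
\qquad
\sum_{s\in\alpha:\,x_s\ne y_s}\gamma_{s\alpha}\le\rho_\alpha\quad(\alpha\in F,\ x,y\in S_\alpha).
\end{equation}
\end{corollary}

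For matchings, each variable lies in two factors, and two members of $S_\alpha$ differ in at most two places. The choice $\gamma_{s\alpha}=\rho_\alpha/2$ therefore gives concavity whenever $\rho_s'=1$ and $\rho_\alpha\in[0,1]$, as proved in~\cite{VonPerm} and~\cite[Theorem C.1]{TRBJ}. For a single factor, the corollary is close to the known fact that couplings of small Hamming cost imply spectral independence~\cite{BCC,Liu}.

We next use the values of the potentials. Let $t$ be a maximal region with $\rho_t>0$, and let $x,y\in S_t$. Consider the pairs $(x',y')\in S_t^2$ such that
\[
\{x_s',y_s'\}=\{x_s,y_s\}\qquad\text{for every region }s\subsetneq t,
\]
and let $\nu$ be the distribution on these pairs proportional to $(\psi_t(x')\psi_t(y'))^{1/\rho_t}$. This is a version of the folding of a product of two measures; see~\cite{BG}. For each $s\subsetneq t$ with $x_s\ne y_s$, set $\sigma_s=1$ if $x_s'=x_s$, and $\sigma_s=-1$ otherwise. Define a matrix indexed by these regions by
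\[
\Gamma_t(x,y)_{s,s'}:=\sqrt{\gamma_{st}(x_s,y_s)\,\gamma_{s't}(x_{s'},y_{s'})}\ \ \E_\nu[\sigma_s\sigma_{s'}].
\]
It is positive semidefinite, and~\eqref{EqPair} at $t$ says that its trace is at most $\rho_t$. It turns out to be enough to bound its operator norm, taken to be zero for an empty matrix.

\begin{theorem}\label{ThmSpectral}
Suppose the maximal regions have positive weights. Suppose an allocation satisfies~\eqref{EqPair} at every nonmaximal region, and
\begin{equation}\label{EqSpectral}
\|\Gamma_t(x,y)\|\le\rho_t\qquad\text{for all maximal }t\text{ and all }x,y\in S_t .
\end{equation}
Then the profile $\bar B$ is concave. Every local maximizer of $B$, and every interior stationary point, is a global maximizer. If the inequalities~\eqref{EqSpectral} are strict, there is at most one interior stationary point.
\end{theorem}

See Appendix~\ref{AppSpectral} for the proof. With $\Sigma=\E_\nu[\sigma\sigma^\top]$, condition~\eqref{EqSpectral} reads $\Sigma^{1/2}\operatorname{diag}(\gamma)\Sigma^{1/2}\preceq\rho_tI$, so the hypothesis is a semidefinite program of polynomial size. For positive potentials, fixed points of the reweighted sum product algorithm give stationary points~\cite[Theorem 4]{LW}. Theorem~\ref{ThmSpectral} thus extends the optimality guarantee for that algorithm to weights violating~\eqref{EqLW}.

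\subsection{Necessary conditions for concavity}
\label{SecNec}

With hard constraints, concavity can hold for a degenerate reason. For proper two-colorings of $K_4$, the polytope $\Delta_S$ is a single point. On the bipartite double cover it is a segment, along which the unweighted Bethe entropy is strictly convex. Message passing acts in the same way on a graph and on its covers, so we ask for concavity on all of them. Ruozzi and Tatikonda~\cite{RT} take the same view of quadratic minimization.

In the Bethe case, call a vertex $s$ \emph{safe} if there is a symbol $0_s\in S_s$ such that, for every $\alpha\ni s$, resetting $x_s$ to $0_s$ maps $S_\alpha$ into itself. All vertices are safe for positive potentials and for packing constraints, such as independent sets, hypergraph matchings and knapsack constraints.

\begin{theorem}\label{ThmCovers}
In the Bethe case, let $\rho_\alpha\ge0$ for all $\alpha\in F$. Suppose each vertex $s$ is safe or satisfies $\rho_s'\le\rho_\alpha$ for all $\alpha\ni s$. The following are equivalent.
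\begin{enumerate}
\item[(a)] The pair condition holds.
\item[(b)] On every finite cover, the entropy is concave on $\Delta_S$.
\item[(c)] On every finite cover, for all potentials with the inherited supports, every local maximizer of $B$ is global.
\item[(d)] On every finite cover, $w(\{s:x_s\ne y_s\})\ge0$ for all valid configurations $x,y$.
\end{enumerate}
\end{theorem}

Thus the inequalities $w(U)\ge0$ of~\cite{LW} are needed precisely for the sets on which two valid configurations can disagree. The proof is in Appendix~\ref{AppCovers}. The unweighted Bethe entropy meets the hypothesis whatever the constraints are, which gives a complete classification. The \emph{disagreement graph} of $x,y$ is the bipartite graph joining each vertex $s$ with $x_s\ne y_s$ to the factors that contain it.

\begin{corollary}\label{CorUnweighted}
For arbitrary hard constraints over any finite alphabet, the unweighted Bethe entropy is concave on all finite covers if and only if, for any two valid configurations of any finite cover, each component of the disagreement graph has at most one cycle. This property can be decided in polynomial time.
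\end{corollary}

The corollary accounts for both classical cases of concavity: factor graphs with at most one cycle, and matchings, which differ along paths and cycles.

For positive pairwise models, we can also find the exact dependence on the values of the potentials. The \emph{strength} of a pairwise potential is
\[
J(\psi):=\frac14\max_{a,a',b,b'}\log\frac{\psi(a,b)\,\psi(a',b')}{\psi(a,b')\,\psi(a',b)},
\]
so that the Ising potential $e^{Jx_sx_t}$ has strength $|J|$.

\begin{theorem}\label{ThmPairwise}
In the Bethe case, suppose all factors have size two and positive weight, and no vertex is isolated. Fix numbers $J_\alpha\ge0$ and put $\eta_\alpha=\tanh(J_\alpha/\rho_\alpha)$. The profile is concave for all positive potentials with $J(\psi_\alpha)\le J_\alpha$ if and only if there are numbers $\gamma_{s\alpha}\in[0,\rho_\alpha]$ such that
\begin{equation}\label{EqPairwise}
\rho_s+\sum_{\alpha\ni s}\gamma_{s\alpha}\ge0,
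\qquad
(\rho_\alpha-\gamma_{s\alpha})(\rho_\alpha-\gamma_{t\alpha})\ge\eta_\alpha^2\,\gamma_{s\alpha}\gamma_{t\alpha}
\end{equation}
for all $s\in V$ and all $\alpha=\{s,t\}\in F$, respectively. In that case, all local maximizers and interior stationary points of $B$ are global maximizers.
\end{theorem}

The proof is in Appendix~\ref{AppPairwise}. At $\eta_\alpha=1$, the second inequality becomes $\gamma_{s\alpha}+\gamma_{t\alpha}\le\rho_\alpha$, so the condition of~\cite{LW} is the case of infinite strength. The closest earlier result is the second sufficient condition of~\cite{LKP}, which also splits the Hessian over edges, for unweighted binary models. Theorem~\ref{ThmPairwise} allows general weights and alphabets and includes a converse on every graph.

\subsection{Polytope of concavity}
\label{SecPolytope}

Under the hypotheses of Theorem~\ref{ThmCovers}, the weights that give concavity on all covers are described by a linear program of polynomial size. One might hope for such a description in general. The next result, proved in Appendix~\ref{AppHard}, rules out an efficiently constructible one unless $\mathrm P=\mathrm{NP}$.

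\begin{proposition}\label{PropHard}
For binary variables and integer weights, deciding whether $H(\cdot\,;\rho)$ is concave on $\Delta_S$ is coNP-hard in each of the following cases:
\begin{enumerate}
\item[(i)] the region graph has three layers, and the only constraint is that at most one variable equals $1$;
\item[(ii)] the region graph has two layers and a single factor, whose weight is positive.
\end{enumerate}
\end{proposition}

In case (i), any variable may be reset to $0$. In case (ii), every cover is a disjoint union of copies of $G$. Hence Theorem~\ref{ThmCovers} needs both its restriction to two layers and a hypothesis on the vertices, unless $\mathrm P=\mathrm{NP}$.

\section{Examples}
\label{SecExamples}

The first three examples are in the Bethe case. There are $n$ vertices, each in $k$ factors, and all factors have size $d$. We take $\rho_\alpha=\rho>0$ and $\rho_s'=1$, with arbitrary positive vertex potentials. Applied to $R'=R$, condition~\eqref{EqLW} requires
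\begin{equation}\label{EqOld}
\rho\le\frac{d}{k(d-1)}.
\end{equation}

\begin{example}[Capacity constraints]
Let $\X=\{0,1\}$, and let each factor allow at most $b\ge1$ ones. Put $D=\min(d,2b)$. The entropy is concave on all covers if and only if
\[
\rho\le\frac{D}{k(D-1)}.
\]
Indeed, all vertices are safe and the pair condition is~\eqref{EqBinary}. For sufficiency, take $\gamma_{s\alpha}=\rho/D$. Conversely, every $D$-subset of a factor is a disagreement set, and averaging over these subsets gives $\sum_{s\in\alpha}\gamma_{s\alpha}\le d\rho/D$. Summing over the $nk/d$ factors gives $n(k\rho-1)\le nk\rho/D$. For matchings in $k$-uniform hypergraphs, the exact threshold is therefore $2/k$, whereas the bound~\eqref{EqOld} tends to $1/k$ as $d$ grows.
\end{example}

\begin{example}[Log-concave potentials]
Let $\X=\{0,1\}$ and $\psi_\alpha(x)=g(\sum_sx_s)$, where $g$ is positive and log-concave. The profile is concave for $\rho\le2/k$, however strong the interaction is.

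To see this, let $x,y$ disagree in $m$ places and have $c$ common ones. Replace the signs by $\sigma_s=2x_s'-1$, which does not change the spectrum of $\Sigma$. A sign vector with $j$ positive entries has weight $(g(c+j)g(c+m-j))^{1/\rho}$, a nonincreasing function of $|2j-m|$. Chebyshev's association inequality, applied under the uniform distribution, gives $\E_\nu(\sum_s\sigma_s)^2\le m$. For $m\ge2$, the common off-diagonal entry of $\Sigma$ thus lies in $[-1/(m-1),0]$. Hence $\|\Sigma\|\le2$, and Theorem~\ref{ThmSpectral} applies with $\gamma=\rho/2$. For $k=2$ and $\rho=1$, related uniqueness and convexity results appear in~\cite{Sal,HV}.
\end{example}

\begin{example}[Regular pairwise models]
Let $d=2$ and $J_\alpha=J$. The edge constraint in Theorem~\ref{ThmPairwise} defines a symmetric convex set, on which $\gamma_{s\alpha}+\gamma_{t\alpha}$ is largest when both terms equal $\rho/(1+\eta_\alpha)$. Thus~\eqref{EqPairwise} is feasible if and only if $(k\rho-1)\tanh(J/\rho)\le1$. At $\rho=1$, this is the familiar threshold of the Ising model on the $k$-regular tree.
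\end{example}

\begin{example}[Three layers]
On a large toroidal grid, give the plaquettes, edges and sites the weights $1$, $-a$ and $-b$, where $a,b\ge0$. Allow at most one occupied site in each plaquette. Condition~\eqref{EqLW} requires $2a+b\le1$. Two admissible configurations of a plaquette differ on at most four edges and two sites. If each plaquette allocates $a/2$ to each of its edges and $b/4$ to each of its sites, Theorem~\ref{ThmPair} gives concavity for $2a+b/2\le1$.
\end{example}

\section{Discussion}
\label{SecDiscussion}

We have shown that both the zeros and the values of the potentials enlarge the set of weights for which the reweighted Kikuchi approximation is a concave problem. The sufficient conditions hold on all region graphs. The converses concern two layers, and Proposition~\ref{PropHard} limits how far the one for hard constraints can be extended.

Theorem~\ref{ThmSpectral} is not sharp in general. On an Ising edge, it uses the correlation $\tanh(2J/\rho)$, whereas Theorem~\ref{ThmPairwise} shows that $\tanh(J/\rho)$ is correct. It also gives nothing beyond~\eqref{EqLW} when the potentials are positive and the proper subregions of each maximal region have a connected intersection graph, as the edges of a plaquette do. In that case $\Gamma_t(x,y)$ has rank at most one for configurations that differ everywhere. Finding useful potential-dependent conditions for such models remains open.

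\appendix

\section{Proofs for Section~\ref{SecSuff}}

\subsection{Proof of Theorem~\ref{ThmPair}}
\label{AppPair}

For pair functions, write $|\pi|=\sum_{x,y}\pi(x,y)$ and $\ip{\gamma}{\pi}=\sum_{x,y}\gamma(x,y)\pi(x,y)$. Call a family $(\pi_r)_{r\in R}$ of pair functions \emph{monotone} if
\begin{equation}\label{EqMonotone}
\pi_s(a,b)\le\sum_{x,y\in S_t:\ x_s=a,\ y_s=b}\pi_t(x,y)
\qquad\text{for all }s\subsetneq t\text{ and }a,b\in S_s .
\end{equation}
The first lemma takes the place of the weighted marriage lemma in~\cite{LW}.

\begin{lemma}\label{LemDual}
If the pair condition holds, then $\sum_r\rho_r|\pi_r|\ge0$ for every monotone family. If it fails, some integer-valued monotone family has $\sum_r\rho_r|\pi_r|<0$.
\end{lemma}

\begin{proof}
Multiply~\eqref{EqPair} by $\pi_r(x,y)$, sum over $x,y$, and apply~\eqref{EqMonotone} on the left. This gives
\begin{equation}\label{EqLocal}
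\sum_{s\subsetneq r}\ip{\gamma_{sr}}{\pi_s}\le\rho_r|\pi_r|+\sum_{t\supsetneq r}\ip{\gamma_{rt}}{\pi_r}.
\end{equation}
When we sum over $r$, the terms involving $\gamma$ cancel, which proves the first claim.

For the second, use one coordinate for each unordered pair of distinct elements of each $S_r$. The monotone families form a cone $\{\pi\ge0:A\pi\ge0\}$, where the integer matrix $A$ encodes~\eqref{EqMonotone}. Let $c$ have the entry $\rho_r$ at every pair of region $r$. The pair condition says exactly that $A^\top\gamma\le c$ for some $\gamma\ge0$. If it fails, Farkas' lemma gives a point of the cone with $c^\top\pi<0$. Rational points are dense in the cone, so we may take $\pi$ rational and clear denominators.
\end{proof}

A \emph{direction} is a scalar multiple of a difference of two points of $\Delta_S$. For an interior point $\tau$ and a direction $\delta$, put $f_r=\delta_r/\tau_r$ on $S_r$ and
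\[
Q(\tau,\delta):=-\frac{d^2}{d\lambda^2}H(\tau+\lambda\delta;\rho)\Big|_{\lambda=0}
=\sum_r\rho_r\sum_{x\in S_r}\frac{\delta_r(x)^2}{\tau_r(x)}
=\sum_r\rho_r\,\E_{\tau_r}f_r^2 .
\]
Each $f_r$ has mean zero. Both $\tau$ and $\delta$ are consistent under marginalization, so for $s\subseteq t$ and $X\sim\tau_t$,
\begin{equation}\label{EqScore}
f_s(a)=\E[f_t(X)\mid X_s=a].
\end{equation}

\begin{lemma}\label{LemHessian}
The functions $\pi_r(x,y):=\frac12\tau_r(x)\tau_r(y)(f_r(x)-f_r(y))^2$ form a monotone family, and $|\pi_r|=\E_{\tau_r}f_r^2$.
\end{lemma}

\begin{proof}
The sum $|\pi_r|$ is the variance of $f_r$. Let $X,Y$ be independent with law $\tau_t$. By~\eqref{EqScore} and Jensen's inequality,
\[
(f_s(a)-f_s(b))^2\le\E\big[(f_t(X)-f_t(Y))^2\mid X_s=a,\ Y_s=b\big].
\]
Multiplying by $\frac12\tau_s(a)\tau_s(b)$ gives~\eqref{EqMonotone}.
\end{proof}

Under the pair condition, the two lemmas give $Q\ge0$ at every interior point. Concavity extends to $\Delta_S$ by continuity, which proves (a).

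For (b), write $H(\cdot\,;\rho)=H(\cdot\,;\rho-\kappa)+\sum_r\kappa_rH_r$. The last sum is strictly concave, because the maximal regions determine $\tau$.

For (c), let $\pi$ be monotone. Then $|\pi_s|\le|\pi_t|$ for $s\subseteq t$, so each set $R_z=\{r:|\pi_r|>z\}$ equals $\mathcal F(R_z)$. Under~\eqref{EqLW},
\[
\sum_r\rho_r|\pi_r|=\int_0^\infty\sum_{r\in R_z}\rho_r\,dz\ge0,
\]
and Lemma~\ref{LemDual} gives the pair condition. Conversely, let the potentials be positive, and choose $x,y\in\X^V$ that differ everywhere. For $r\in\mathcal F(R')$, let $\pi_r$ put mass $\frac12$ on each of $(x_r,y_r)$ and $(y_r,x_r)$. Let $\pi_r=0$ otherwise. This family is monotone, so the pair condition implies~\eqref{EqLW}. \qed

\medskip
Corollary~\ref{CorBinary} follows by giving the pair function for $s\in\alpha$ the value $\gamma_{s\alpha}$ off the diagonal.

\subsection{Proof of Theorem~\ref{ThmSpectral}}
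\label{AppSpectral}

Call an interior point $\tau$ \emph{tilted} if, for every maximal $t$, there are positive functions $\phi_{st}$ with
\begin{equation}\label{EqTilt}
\tau_t(x)\propto\psi_t(x)^{1/\rho_t}\prod_{s\subsetneq t}\phi_{st}(x_s),\qquad x\in S_t .
\end{equation}
We first show that only these points matter.

\begin{lemma}\label{LemProfile}
Suppose the maximal regions have positive weights, and $Q(\tau,\delta)\ge0$ for all tilted $\tau$ and all directions $\delta$. Then $\bar B$ is concave, and all local maximizers and interior stationary points of $B$ are global maximizers. If the inequality is strict for $\delta\ne0$, there is at most one interior stationary point.
\end{lemma}

\begin{proof}
On each fiber $\{\tau:\bar\tau=\mu\}$, the objective is strictly concave, so it has a unique maximizer $\tau^*(\mu)$. Let $\mu$ be in the relative interior of $\bar\Delta$. A linear map takes relative interiors onto relative interiors, so the fiber contains an interior point. Since $-z\log z$ has infinite slope at $0$, the point $\tau^*(\mu)$ is interior. The Lagrange conditions on the fiber are~\eqref{EqTilt}, so $\tau^*(\mu)$ is tilted. The Hessian along the fiber is negative definite, so $\tau^*$ is smooth by the implicit function theorem.

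Let $\tau(\lambda)=\tau^*(\mu+\lambda v)$, where $v\ne0$ is parallel to $\bar\Delta$. The vector $\tau''(0)$ is parallel to the fiber, so the derivative of $B$ along it vanishes. Hence
\[
\frac{d^2}{d\lambda^2}\bar B(\mu+\lambda v)\Big|_{\lambda=0}=-Q(\tau(0),\tau'(0))\le0 .
\]
Thus $\bar B$ is concave on the relative interior, and strictly so in the strict case. In particular,
\[
\bar B(\lambda\bar\tau^1+(1-\lambda)\bar\tau^0)\ge\lambda B(\tau^1)+(1-\lambda)B(\tau^0)
\]
for interior $\tau^0,\tau^1$ and $\lambda\in[0,1]$. By compactness, $\bar B$ is upper semicontinuous, so this inequality extends to all $\tau^0,\tau^1\in\Delta_S$. Choosing fiber maximizers proves concavity on $\bar\Delta$.

An interior stationary point $\tau$ equals $\tau^*(\bar\tau)$, and $\bar\tau$ is stationary for $\bar B$ by the chain rule. Both claims about stationary points follow.

Finally, a local maximizer $\tau$ also equals $\tau^*(\bar\tau)$. If it were not global, concavity would give $\mu_j\to\bar\tau$ with $\bar B(\mu_j)>B(\tau)$. Every limit point of $\tau^*(\mu_j)$ maximizes $B$ on the fiber of $\tau$, so $\tau^*(\mu_j)\to\tau$. This contradicts local maximality.
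\end{proof}

Fix a tilted point $\tau$, a direction $\delta$, and the family $\pi$ of Lemma~\ref{LemHessian}. Inequality~\eqref{EqLocal} holds at nonmaximal regions as before. We prove it at a maximal region $t$, using the following fact. For vectors $g_i$ in a Hilbert space with Gram matrix $\Gamma$, and any vector $W$,
\begin{equation}\label{EqGram}
\sum_i\ip{W}{g_i}^2\le\|\Gamma\|\,\|W\|^2 .
\end{equation}

Let $X,Y$ be independent with law $\tau_t$, and put $W=f_t(X)-f_t(Y)$. Order each $S_s$ arbitrarily, and let $\epsilon_s$ be $1$, $0$ or $-1$ according as $X_s$ is above, equal to or below $Y_s$. Let $\mathcal G$ be generated by the unordered pairs $\{X_s,Y_s\}$ for $s\subsetneq t$. By~\eqref{EqScore},
\[
\E[\epsilon_sW\mid X_s,Y_s]=\epsilon_s\,(f_s(X_s)-f_s(Y_s)).
\]
The right side is symmetric in $X_s,Y_s$. It is therefore also the conditional expectation of $\epsilon_sW$ given the unordered pair $\{X_s,Y_s\}$. Since $\gamma_{st}(X_s,Y_s)$ is a function of that pair, Jensen's inequality gives
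\[
\ip{\gamma_{st}}{\pi_s}
=\tfrac12\E\big[\gamma_{st}(X_s,Y_s)(f_s(X_s)-f_s(Y_s))^2\big]
\le\tfrac12\E\big[\gamma_{st}(X_s,Y_s)\,\E[\epsilon_sW\mid\mathcal G]^2\big].
\]

Consider the atom of $\mathcal G$ containing $(x,y)$. Each product $\phi_{st}(X_s)\phi_{st}(Y_s)$ is constant on it, so by~\eqref{EqTilt} the conditional law of $(X,Y)$ is $\nu$. If $x_s\ne y_s$, then $\epsilon_s$ equals $\sigma_s$ on the atom, up to a fixed sign. Apply~\eqref{EqGram} in $L^2(\nu)$ with $g_s=\sqrt{\gamma_{st}(x_s,y_s)}\,\sigma_s$, and average over atoms. We obtain
\[
\sum_{s\subsetneq t}\ip{\gamma_{st}}{\pi_s}
\le\max_{x,y}\|\Gamma_t(x,y)\|\cdot\tfrac12\E W^2
=\max_{x,y}\|\Gamma_t(x,y)\|\cdot|\pi_t| .
\]
Adding these inequalities to~\eqref{EqLocal} for the nonmaximal regions gives
\[
Q(\tau,\delta)\ge\sum_{t\text{ maximal}}\Big(\rho_t-\max_{x,y}\|\Gamma_t(x,y)\|\Big)|\pi_t|\ge0 .
\]
If $\delta\ne0$, then $|\pi_t|>0$ for some maximal $t$, so strictness in~\eqref{EqSpectral} gives $Q>0$. Lemma~\ref{LemProfile} completes the proof. \qed

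\section{Proofs for Section~\ref{SecNec}}

\subsection{Proof of Theorem~\ref{ThmCovers}}
\label{AppCovers}

An allocation lifts to every cover, so (a) implies (b) by Theorem~\ref{ThmPair}. Clearly (b) implies (c).

\paragraph{(c) implies (d).}
Suppose valid configurations $x,y$ of some cover have a disagreement set $U$ with $w(U)<0$. Split $U$ into components, where two vertices are adjacent if they share a factor. No factor meets two components. Hence $w$ is additive over them, and changing $x$ to $y$ on a single component gives a valid configuration. We may therefore assume that $U$ is connected.

Fix $u\in U$, and define the linear functions
\[
\ell(\tau)=\tau_u(y_u),\qquad N(\tau)=\sum_r\tau_r(S_r\setminus\{x_r,y_r\})\ge0 .
\]
By consistency and the connectedness of $U$, the zeros of $N$ are exactly the points $\tau^\lambda$, $\lambda\in[0,1]$, given by the marginals of the mixture with mass $1-\lambda$ on $x$ and $\lambda$ on $y$. For each $L$, the function $B_L=H+\ell-LN$ is the objective for some potentials with the inherited supports. With $h$ the binary entropy,
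\[
B_L(\tau^\lambda)=w(U)h(\lambda)+\lambda .
\]
This equals $0$ at $\lambda=0$ and $1$ at $\lambda=1$, and it is negative on some interval $(0,\lambda_0]$.

By compactness, for large $L$ we have $B_L<0$ on $\{\ell=\lambda_0\}$ and $B_L<1$ on $\{\ell\le\lambda_0\}$. The maximum of $B_L$ on the latter set is at least $0$, so it is attained where $\ell<\lambda_0$. This gives a local maximizer that is not global.

\paragraph{(d) implies (a).}
Suppose the pair condition fails, and take the integer-valued family $\pi$ of Lemma~\ref{LemDual}. We embed it in a cover, adapting the standard realization of rational pseudomarginals by covers~\cite{VonCov}.

Let $\tau^\circ$ be a rational interior point, such as the average of the vertices of $\Delta_S$. Choose $M$ so that, for all $r$ and $x,y\in S_r$, the number
\[
n_r(x,y):=M\tau_r^\circ(x)\tau_r^\circ(y)
\]
is an integer and is at least $\pi_r(x,y)$. Make $M$ copies of $r$. Give $n_r(x,y)$ of them the label $(x,y)$, and \emph{mark} $\pi_r(x,y)$ of those.

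Fix $s\in\alpha$ and $a,b\in S_s$. By consistency of $\tau^\circ$, there are as many copies of $s$ labeled $(a,b)$ as copies of $\alpha$ whose label restricts to $(a,b)$ at $s$. By~\eqref{EqMonotone}, the second set has at least as many marked members as the first. Choose a bijection between the two sets that sends marked vertices to marked factors. Together, these bijections define a cover, and the labels define two valid configurations $x,y$ on it.

Let $U$ be the set of marked vertices. Then $x$ and $y$ disagree throughout $U$, and every factor meeting $U$ is marked. Factor weights are nonnegative, so
\[
w(U)\le\sum_r\rho_r|\pi_r|<0 .
\]

It remains to make $U$ the entire disagreement set. Suppose a vertex $v\notin U$ is not safe, has $x_v\ne y_v$, and lies in a factor $\alpha$ meeting $U$. By the hypothesis on the vertices,
\[
w(U\cup\{v\})-w(U)=\rho_v+\sum_{\beta\ni v:\ \beta\cap U=\emptyset}\rho_\beta\le\rho_v'-\rho_\alpha\le0 .
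\]
Add such vertices to $U$ one at a time until none remains. Next, reset every safe vertex outside $U$ to its safe symbol, in both $x$ and $y$. Both configurations stay valid, and they now agree on $\alpha\setminus U$ for every factor $\alpha$ meeting $U$.

Let $z$ equal $y$ on $U$ and $x$ elsewhere. Then $z_\alpha=y_\alpha$ if $\alpha$ meets $U$, and $z_\alpha=x_\alpha$ otherwise, so $z$ is valid. The disagreement set of $x$ and $z$ is $U$, and $w(U)<0$. Thus (d) fails. \qed

\subsection{Proof of Corollary~\ref{CorUnweighted}}

Theorem~\ref{ThmCovers} applies because $\rho_s'=\rho_\alpha=1$. As noted above, it suffices to test (d) on the components $U$ of disagreement sets, and each of these is itself a disagreement set. Since $\rho_s=1-\deg(s)$, the quantity $w(U)$ is the number of nodes minus the number of edges in the corresponding component of the disagreement graph. It is nonnegative exactly when that component has at most one cycle. Condition (a) can be decided by linear programming. \qed

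\subsection{Proof of Theorem~\ref{ThmPairwise}}
\label{AppPairwise}

For $\alpha=\{s,t\}$, let $C_\alpha$ be the set of $(\gamma_{s\alpha},\gamma_{t\alpha})\in[0,\rho_\alpha]^2$ satisfying the second inequality of~\eqref{EqPairwise}. Put
\[
D=\operatorname{diag}(\gamma_{s\alpha},\gamma_{t\alpha}),\qquad
\Sigma=\begin{pmatrix}1&\eta_\alpha\\ \eta_\alpha&1\end{pmatrix}.
\]
A nonnegative pair lies in $C_\alpha$ exactly when $\|D^{1/2}\Sigma D^{1/2}\|\le\rho_\alpha$, or equivalently $\Sigma^{1/2}D\Sigma^{1/2}\preceq\rho_\alpha I$. Hence $C_\alpha$ is compact and convex.

\paragraph{Sufficiency.}
Let $\tau$ be tilted and $(X_s,X_t)\sim\tau_\alpha$. We first recall why functions of $X_s$ and of $X_t$ have correlation at most $\eta_\alpha$; this is a form of Birkhoff's contraction bound~\cite{Bir}. By~\eqref{EqTilt}, all cross ratios of $\tau_\alpha$ are at most $e^{4J_\alpha/\rho_\alpha}$. Changing the value of $X_s$ therefore changes the conditional log odds of any nontrivial event for $X_t$ by at most $4J_\alpha/\rho_\alpha$. Over an interval of that length, the logistic function increases by at most $\eta_\alpha$. So the conditional laws are within $\eta_\alpha$ in total variation.

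The conditional expectation operator $P$, from functions of $X_t$ to functions of $X_s$, thus multiplies oscillation by at most $\eta_\alpha$. The same holds for its adjoint $P^*$. Every eigenvalue of $PP^*$ on functions of mean zero is then at most $\eta_\alpha^2$, which proves the correlation bound.

Now fix a direction, and work in $L^2(\tau_\alpha)$. Put $e_s=f_s/\|f_s\|$, with $e_s=0$ if $f_s=0$, and define $e_t$ likewise. Then $|\ip{e_s}{e_t}|\le\eta_\alpha$, and $\ip{f_\alpha}{e_s}=\|f_s\|$ by~\eqref{EqScore}. Applying~\eqref{EqGram} to $\sqrt{\gamma_{s\alpha}}\,e_s$ and $\sqrt{\gamma_{t\alpha}}\,e_t$ gives
\[
\gamma_{s\alpha}\|f_s\|^2+\gamma_{t\alpha}\|f_t\|^2\le\rho_\alpha\|f_\alpha\|^2 .
\]
Summing over edges yields $Q\ge\sum_s(\rho_s+\sum_{\alpha\ni s}\gamma_{s\alpha})\|f_s\|^2\ge0$, and Lemma~\ref{LemProfile} applies.

\paragraph{Necessity.}
Suppose~\eqref{EqPairwise} is infeasible. As $\gamma$ ranges over $\prod_\alpha C_\alpha$, the vectors $(\rho_s+\sum_{\alpha\ni s}\gamma_{s\alpha})_{s\in V}$ form a compact convex set disjoint from the nonnegative orthant. By strict separation, there are $u_s\ge0$ with
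\begin{equation}\label{EqSeparate}
\sum_{s\in V}u_s^2\Big(\rho_s+\sum_{\alpha\ni s}\gamma_{s\alpha}\Big)<0\qquad\text{for all }\gamma\in\prod_\alpha C_\alpha .
\end{equation}
By compactness, we may take all $u_s>0$. For $\alpha=\{s,t\}$, define
\[
c_\alpha=\min\Big\{\eta_\alpha,\frac{u_s}{u_t},\frac{u_t}{u_s}\Big\}<1,\qquad
a_{s\alpha}=\frac{u_s-c_\alpha u_t}{1-c_\alpha^2}\ge0,\qquad
\gamma_{s\alpha}=\frac{\rho_\alpha a_{s\alpha}}{u_s},
\]
and symmetrically for $t$. Direct computation gives
\[
a_{s\alpha}+c_\alpha a_{t\alpha}=u_s,\qquad
\rho_\alpha-\gamma_{s\alpha}=c_\alpha\frac{u_t}{u_s}\gamma_{t\alpha}\ge0 .
\]
Hence $(\rho_\alpha-\gamma_{s\alpha})(\rho_\alpha-\gamma_{t\alpha})=c_\alpha^2\gamma_{s\alpha}\gamma_{t\alpha}$. Either $c_\alpha=\eta_\alpha$ or $\gamma_{s\alpha}\gamma_{t\alpha}=0$, so this pair lies in $C_\alpha$.

Name two symbols $\pm1$. Take constant vertex potentials and
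\[
\psi_\alpha(x_s,x_t)=\exp\big(\rho_\alpha\operatorname{artanh}(c_\alpha)\,x_sx_t\big),
\]
treating any further symbols as $+1$. The strength is at most $J_\alpha$. Let $\tau_s$ be uniform on $\{\pm1\}$, and let $\tau_\alpha=(1+c_\alpha x_sx_t)/4$ on $\{\pm1\}^2$. The fiber of $\tau$ uses only these two symbols, and $\tau$ satisfies the Lagrange conditions~\eqref{EqTilt} there. So $\bar B(\bar\tau)=B(\tau)$.

Put $f_s=u_sx_s$ and $f_\alpha=a_{s\alpha}x_s+a_{t\alpha}x_t$. These functions satisfy~\eqref{EqScore}, so $\delta_r=\tau_rf_r$ is a direction within the binary face. Moreover, $\E f_\alpha^2=a_{s\alpha}u_s+a_{t\alpha}u_t$. Thus $Q(\tau,\delta)$, computed on that face, equals the left side of~\eqref{EqSeparate} and is negative. For small $\lambda>0$,
\[
\bar B(\bar\tau+\lambda\bar\delta)+\bar B(\bar\tau-\lambda\bar\delta)\ge B(\tau+\lambda\delta)+B(\tau-\lambda\delta)>2B(\tau)=2\bar B(\bar\tau),
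\]
so the profile is not concave. \qed

\section{Proof of Proposition~\ref{PropHard}}
\label{AppHard}

Given a graph on $\{1,\dots,m\}$ and an integer $k\ge1$, we construct an entropy that is concave if and only if the graph has no independent set of size $k$.

\paragraph{Construction.}
Let $I$ consist of $1,\dots,m$, their twins $1',\dots,m'$, and two dummy elements. Let $\mathcal E$ consist of the empty set, the pairs $\{i,i'\}$, and the edges of the graph. Give these the coefficients $c_A=2k-1$, $-2$ and $2$, respectively. For $Z\subseteq I$, put
\[
g(Z)=\sum_{A\in\mathcal E:\ A\subseteq Z}c_A .
\]
An independent set of size $k$, together with its twins, has $g=-1$. If there is no such set, then $g\ge1$ everywhere, because $j$ vertices spanning $e$ edges contain an independent set of size at least $j-e$.

Let $C=\sum_A|c_A|$ and $\Omega=I\cup\{0\}$. In both cases, $V$ is a region, and its admissible configurations $x^\omega$ are indexed by $\omega\in\Omega$. Each $i\in I$ is a variable with $x_i^\omega=\mathbf 1\{\omega=i\}$, and its singleton has weight $C(C+1)$. The remaining regions are $r_A$ for $A\in\mathcal E$, with weight $c_A$:
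\begin{enumerate}
\item[(i)] Take $V=I$ and $r_A=I\setminus A$.
\item[(ii)] For each nonempty $A\in\mathcal E$, add a variable with $x_A^\omega=\mathbf 1\{\omega\in A\cup\{0\}\}$, and let $r_A$ be its singleton. Let $r_\emptyset=V$ be the only factor.
\end{enumerate}
In either case, $\Delta_S$ is the simplex of distributions $p$ on $\Omega$. Each region $r$ partitions $\Omega$ according to the value of $x_r^\omega$, and $H_r$ is the entropy of that partition. For $r_A$, the block containing $0$ is $A\cup\{0\}$. For $i\in I$, the blocks are $\{i\}$ and its complement.

\paragraph{An independent set exists.}
Take $Z$ with $g(Z)=-1$ that avoids the dummy elements. Let $p^\lambda$ put mass $\lambda$ on $0$ and spread the rest uniformly on $I\setminus Z$. Blocks meeting $I\setminus Z$ have positive mass at $\lambda=0$, and blocks inside $Z$ have mass zero. The remaining blocks are the blocks $A\cup\{0\}$ of the regions $r_A$ with $A\subseteq Z$, and each has mass $\lambda$. Hence
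\[
H(p^\lambda;\rho)-H(p^0;\rho)=g(Z)\,\lambda\log(1/\lambda)+O(\lambda).
\]
The right derivative at $0$ is $-\infty$, which is impossible for a concave function.

\paragraph{No independent set exists.}
Let $p$ be interior, let $\delta$ be a direction, and put $T=\sum_{i\in I}\delta_i^2/p_i$. Then $Q=\sum_r\rho_rQ_r$, where $Q_r=\sum_E\delta(E)^2/p(E)$ and $E$ runs over the blocks of $r$. Clearly $\sum_{i\in I}Q_{\{i\}}\ge T$.

For nonempty $E\subseteq I$, the Cauchy--Schwarz inequality gives $\delta(E)^2/p(E)\le\sum_{i\in E}\delta_i^2/p_i$. Expanding the square for the block $A\cup\{0\}$, we obtain
\[
\Big|Q_{r_A}-\frac{\delta_0^2}{p_0+p(A)}\Big|
\le\frac{2|\delta_0\,\delta(A)|}{p_0+p(A)}+T
\le\frac{\delta_0^2}{Cp_0}+(C+1)T .
\]
Multiply by $|c_A|$ and sum over $A$. The weights of the singletons in $I$ absorb the terms in $T$, so
\[
Q\ge\frac{\delta_0^2}{p_0}\Big(\sum_{A\in\mathcal E}c_A\frac{p_0}{p_0+p(A)}-1\Big).
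\]
Draw independent samples from $p$, and let $Z$ be the set of elements of $I$ that do not occur before the first $0$. Then $\Pr(A\subseteq Z)=p_0/(p_0+p(A))$, so the last sum equals $\E g(Z)\ge1$. Thus $Q\ge0$, and the entropy is concave. \qed

\end{document}
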